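# ON THE LOWER DINI TEST FOR PSEUDOCONVEXITY

Claude

*Autonomous unpublished manuscript*

For $n\geqslant 2$ we construct a locally Lipschitz function on $\mathbb R^n$ whose lower Dini derivative is strictly quasimonotone, although no strictly increasing transform of the function is pseudoconvex on any nonempty open convex set. For continuous $f$ with such a derivative and with $1/|\nabla f|$ locally in $L^p$, $0<p<\infty$, the best order of pseudoconvexity that an increasing transform can guarantee is shown to be $1+(n-1)/(p+2)$.

## 1. Introduction

Consider a continuous real function $f$ on an open convex set $C\subseteq\mathbb R^n$, its lower Dini derivative

$$f'_-(y,v)=\liminf_{\lambda\downarrow0}\frac{f(y+\lambda v)-f(y)}{\lambda},$$

and, for a positive function $\gamma$ on $(0,1)$ and points $x,y\in C$, the condition

$$f(y)-f(y+\lambda(x-y))\geqslant\beta\gamma(\lambda)\quad\text{for some }\beta>0\text{ and all small }\lambda>0.\tag{1}$$

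We say that

(i) $f$ is *strictly quasiconvex* if $f(z)<\max\{f(x),f(y)\}$ whenever $x\ne y$ and $z\in(x,y)$;

(ii) $f$ is *$\gamma$-pseudoconvex* if (1) holds whenever $x\neq y$ and $f(x)\leqslant f(y)$, the case $\gamma(\lambda)=\lambda^\alpha$ being called pseudoconvexity of *order* $\alpha$;

(iii) $f$ is *strictly pseudoconvex* if it is pseudoconvex of order one, and *pseudoconvex* if (1) holds with $\gamma(\lambda)=\lambda$ whenever $f(x)<f(y)$;

(iv) $f'_-$ is *strictly quasimonotone* if $\min\{f'_-(x,y-x),f'_-(y,x-y)\}<0$ whenever $x\ne y$;

(v) $\varphi\circ f$ is a *rescaling* of $f$ if $\varphi:\mathbb R\to\mathbb R$ is strictly increasing.

The notions in (iii) are those of Ortega and Rheinboldt [11]. Luc [9, Theorem 3.4] asserts that strict pseudoconvexity is equivalent to (iv), and remarks that the upper Dini derivative may be used as well.

The two versions are in fact different. If $x\ne y$ and $f(x)\leqslant f(y)$, then $f$ has a minimiser $z\neq y$ on $[x,y]$, and $f'_-(z,y-z)\geqslant0$. Hence (iv) is equivalent to

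$$f'_-(y,x-y)<0\quad\text{whenever }x\ne y\text{ and }f(x)\leqslant f(y).\tag{2}$$

This is strict pseudoconvexity in the sense of Diewert [3] (see also [7]). With the upper derivative the same argument gives (1) for $\gamma(\lambda)=\lambda$, so that version is correct. With the lower derivative it gives the inequality only along a sequence of values of $\lambda$. The derivation of (12) in [9] treats a lower limit as an upper one.

An elementary counterexample is the primitive $f$ of the function which equals $1/k$ on $[-1/(2k)!,-1/(2k+1)!]$, $k\geqslant1$, and $1$ elsewhere. It satisfies (2) and violates (1) with $\gamma(\lambda)=\lambda$ at $y=0$. Here, however, the defect lies only in the scale, since $f^{-1}\circ f$ is linear. Rescaling preserves sublevel sets and minimisers, so Luc's theorem would keep much of its content if it were true up to a rescaling. Our aim is to find exactly how much of it can be recovered in this way.

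Condition (iv) implies (i): if $z$ violates (i), suitable minimisers of $f$ on $[x,z]$ and $[z,y]$ violate (iv). A quasiconvex function on $C$ is differentiable almost everywhere by Crouzeix's theorem [2], and (2) gives $\nabla f\ne0$ almost everywhere. We measure the strength of (2) by the integrability of $1/|\nabla f|$.

Let $\Phi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. Denote by $\mathcal D_\Phi(C)$ the class of continuous functions on $C$ which satisfy (iv) and for which $\Phi(1/|\nabla f|)$ is locally integrable. For $\lambda>0$ define $M(\lambda)>0$ and $\psi_\Phi(\lambda)$ by

$$M(\lambda)^2\,\Phi(M(\lambda))=\lambda^{1-n},\qquad \psi_\Phi(\lambda)=\frac{\lambda}{M(\lambda)}.\tag{3}$$

Theorems 2.2 and 3.3 together give the following answer.

> *For $n\geqslant2$, every function in $\mathcal D_\Phi(\mathbb R^n)$ has a $\gamma$-pseudoconvex rescaling if and only if $\gamma(\lambda)=O(\psi_\Phi(\lambda))$ as $\lambda\downarrow0$.*

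For $\Phi(r)=\max\{1,r\}^p$ the exact order is $1+(n-1)/(p+2)$. For $\Phi(r)=e^r$ the exact rate is $\lambda/\log(1/\lambda)$. In every case $\psi_\Phi(\lambda)=o(\lambda)$, so no such integrability assumption restores pseudoconvexity. The examples are locally Lipschitz, and each of their rescalings fails on a dense $G_\delta$ set. Section 4 gives the exact rate when the level sets have bounded curvature. It also shows that, for $n\geqslant2$, no Borel side condition turns (iv) into a characterisation of strict pseudoconvexity, even up to rescaling.

The closest earlier work known to us concerns rescalings which are convex. That problem goes back to de Finetti [4] and was studied systematically by Kannai [5]. Krylov [8] gave a smooth quasiconvex function with no smooth rescaling that is convex on any ball. Our examples exclude the weaker property of pseudoconvexity, and they do so for functions which pass the first order test (2) everywhere. Two ideas in Section 2 are borrowed. Manselli and Pucci [10] measured nested sublevel sets by a geometric functional, their mean width. The pairing of a cap with a cap of the polar body through Mahler's inequality is used in polytope approximation [1].

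## 2. A change of scale

From now on $n\geqslant2$, $m=n-1$, $\Phi$ is fixed and $\psi=\psi_\Phi$. Since $\Phi$ is nondecreasing, (3) gives $\kappa^{-m/2}M(\lambda)\leqslant M(\kappa\lambda)\leqslant M(\lambda)$ for $\kappa\geqslant1$. Thus

$$\psi(\lambda)\leqslant\psi(\kappa\lambda)\leqslant\kappa^{(n+1)/2}\psi(\lambda)\qquad(\kappa\geqslant1).\tag{4}$$

Also $M(\lambda)\to\infty$ as $\lambda\downarrow0$.

We write $|S|$ for the Lebesgue measure of a set and $S^\circ$ for its polar. We need Mahler's inequality in its weakest form (see [12, Section 10.7]): for convex bodies $S\subset\mathbb R^m$ with $0$ in their interior, the product $|S|\,|S^\circ|$ has a positive lower bound depending only on $m$.

**LEMMA 2.1.** *Let $K\subseteq L$ be compact convex sets in $\mathbb R^n$ with $B(0,r)\subseteq K\subseteq B(0,R)$. Suppose that $0<\eta\leqslant1$ and $L\not\subseteq(1+\eta)K$. Then there is an open convex set $Z\subseteq L\setminus K$ which contains a ball of radius $c\eta$ and satisfies*

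$$|Z|\,|K^\circ\setminus L^\circ|\geqslant c\eta^{n+1},$$

*where $c>0$ depends only on $n,r,R$.*

PROOF: There is a boundary point $a$ of $K$ with $(1+\eta)a\in L$. Choose $\xi$ with $\langle\xi,a\rangle=1$ and $\langle\xi,\cdot\rangle\leqslant1$ on $K$. Then $1/R\leqslant|\xi|\leqslant1/r$. Write each point as $u+za$, with $u\in\xi^\perp\cong\mathbb R^m$ and $z\in\mathbb R$. The passage to the coordinates $(u,z)$ is a linear map whose norm is bounded in terms of $r$ and $R$. The product to be estimated is invariant under linear isomorphisms, so we may work in these coordinates.

The section $S=\{u:(u,1-\eta/2)\in K\}$ contains the ball $B(0,\eta r/2)$. Put

$$Z=\operatorname{int}(S/3)\times(1,1+\eta/2).$$

This set misses $K$. It lies in the convex hull of $S\times\{1-\eta/2\}$ and $(0,1+\eta)$, hence in $L$. It contains a ball of radius $c\eta$, and $|Z|=3^{-m}|S|\eta/2$.

Let $\mu_S$ be the Minkowski functional of $S$ and let $(u,z)\in K$. If $z\leqslant1-\eta/2$, joining this point to $(0,1)$ shows that $\mu_S(u)\leqslant2(1-z)/\eta$. Otherwise, joining it to the origin shows that $\mu_S(u)\leqslant2$. Therefore, for $u^*\in(\eta/8)S^\circ$ and $1-\eta/3\leqslant z^*\leqslant1-\eta/4$,

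$$\langle u^*,u\rangle+z^*z\leqslant\frac\eta4+\frac{1-z}4+z^*-z^*(1-z)\leqslant1 .$$

So $(u^*,z^*)\in K^\circ$. This point is not in $L^\circ$, because $z^*(1+\eta)>1$. It follows that $|K^\circ\setminus L^\circ|\geqslant(\eta/8)^m|S^\circ|\eta/12$, and Mahler's inequality gives the required estimate. □

**THEOREM 2.2.** *For every $f\in\mathcal D_\Phi(C)$ there is a continuous strictly increasing $\varphi:\mathbb R\to\mathbb R$ such that $\varphi\circ f$ is $\psi_\Phi$-pseudoconvex on $C$.*

PROOF: Let $Q\subset C$ be a polytope with rational vertices, and let $B\subseteq Q$ be a closed ball with rational centre $o$ and rational radius. Put $s_0=\max_Bf$. For $t\geqslant s_0$ define

$$K_t=\{x\in Q:f(x)\leqslant t\},\qquad E(t)=\int_{K_t}\Phi(1/|\nabla f|),\qquad F(t)=-|(K_t-o)^\circ|,$$

and extend $E,F$ by constants to the left of $s_0$. These functions are bounded and nondecreasing.

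They are also continuous. Indeed, $K_t$ is the intersection of the $K_s$ with $s>t$. If $t>s_0$, strict quasiconvexity shows that it is also the closure of the union of the $K_s$ with $s<t$. Thus $K_t$ varies continuously in the Hausdorff metric.

Suppose that $s_0\leqslant s<t$, $0<\eta\leqslant1$ and $K_t-o\not\subseteq(1+\eta)(K_s-o)$. We claim that

$$D:=(t-s)+(E(t)-E(s))+(F(t)-F(s))\geqslant c_1\psi(\eta),\tag{5}$$

where $c_1>0$ depends only on $Q$ and $B$.

Let $Z\subseteq K_t\setminus K_s$ be given by Lemma 2.1. On each segment in $Z$ the function $f$ has at most two monotone pieces and takes values in $[s,t]$, so its variation is at most $2(t-s)$. Since $Z$ is convex and contains a ball of radius $c\eta$, its surface area is at most $n|Z|/(c\eta)$. The same bound holds for the measure of its projection on any hyperplane. Integration along the coordinate directions gives

$$\frac1{|Z|}\int_Z|\nabla f|\leqslant\frac{2n^2(t-s)}{c\eta}.\tag{6}$$

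Hence $|\nabla f|\leqslant4n^2D/(c\eta)$ on at least half of $Z$. With $c_1=\min\{1,c/(4n^2)\}$ we obtain

$$E(t)-E(s)\geqslant\tfrac12|Z|\,\Phi(c_1\eta/D).\tag{7}$$

Multiplying by $F(t)-F(s)$ and using Lemma 2.1, we get

$$D^2\geqslant c_1\eta^{n+1}\Phi(c_1\eta/D).$$

If $D<c_1\psi(\eta)$, then $c_1\eta/D>M(\eta)$. By (3) the right side is then at least $c_1\psi(\eta)^2$, which exceeds $D^2$. This contradiction proves (5).

Enumerate the pairs $(Q,B)$, let $E_j,F_j$ be the corresponding functions, and set

$$\varphi(t)=t+\sum_j\varepsilon_j\,(E_j(t)+F_j(t)),$$

where the numbers $\varepsilon_j\in(0,1]$ make the series converge uniformly.

Let $x\ne y$ and $f(x)\leqslant f(y)=t$. In view of (4) we may replace $x$ by $(x+y)/2$, and so assume that $f(x)<t$. Choose a pair $(Q,B)$ with $y\in\operatorname{int}Q$ and $s_0<t$, such that $B$ contains a closed ball of some radius $\rho>0$ about $x$. For small $\lambda$, the point $y_\lambda=y+\lambda(x-y)$ has value $s=f(y_\lambda)\in(s_0,t)$.

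If $|w|\leqslant\lambda\rho$, then

$$y_\lambda=(1-\lambda)(y+w)+\lambda x',\qquad x'=x-\frac{1-\lambda}{\lambda}w\in B.$$

Since $f(x')<s=f(y_\lambda)$, strict quasiconvexity excludes $y+w\in K_s$. Thus the distance from $y$ to $K_s$ exceeds $\lambda\rho$, and (5) applies with $\eta=\lambda\rho/\operatorname{diam}Q$. It gives $\varphi(t)-\varphi(s)\geqslant\varepsilon_jc_1\psi(\eta)$, where $j$ is the index of the chosen pair. By (4) this is at least $\beta\psi(\lambda)$, with $\beta>0$ independent of $\lambda$. □

If $1/|\nabla f|$ is locally essentially bounded, (6) alone bounds $t-s$ from below by a multiple of $\eta$. In that case $f$ itself is strictly pseudoconvex. The next section shows that boundedness cannot be replaced by the integrability of any $\Phi(1/|\nabla f|)$.

## 3. Functions which admit no better scale

We describe a function through its level surfaces $z=g(u,t)$, where $u\in\mathbb R^m$ and $t$ is the level. A smooth function $g$ on $\mathbb R^m\times\mathbb R$ will be called *admissible* if at every point

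$$\partial_tg>1\quad\text{and}\quad D_u^2g<-I,$$

the second inequality meaning that $D^2_ug+I$ is negative definite. The function $g_0(u,t)=2t-|u|^2$ is admissible. Put $\Theta(r)=r\Phi(r)$, and let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$.

The following lemma produces many consecutive layers, each of which has thickness more than $h$ somewhere. Every rescaling must assign a small increment to one of them. Properties (b) and (c) serve to keep the lower Dini derivative negative.

**LEMMA 3.1.** *Let $g$ be admissible, let $W\subseteq\mathbb R^m\times\mathbb R$ be nonempty and open, and let $0<\varepsilon<1$. There are an open set $V\subseteq W$ and numbers $\tau\in(0,\varepsilon)$, $c>0$ with the following property. For every sufficiently small $h>0$ there is a smooth function $q$, compactly supported in $W$, such that $G=g+q$ is admissible and*

(a) *$|q|\leqslant\varepsilon$, $\ \int|\partial_tq(u,t)|\,dt\leqslant\varepsilon$ for every $u$, and $\int_{\operatorname{supp}q}\Theta(\partial_tG)\leqslant\varepsilon$;*

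(b) *if $(u,t)\notin V$, then $q(u,t)-q(u,s)\leqslant\varepsilon(t-s)$ for all $s<t$;*

(c) *if $(u,t)\in V$, then $(u,t-\tau)\in W$ and $G(u,t)-G(u,t-\tau)\leqslant4\tau$;*

(d) *there are an integer $N\geqslant c/\psi(h)$, levels $t_0<\dots<t_N$ and points $u_1,\dots,u_N$ such that $\{u_i\}\times[t_{i-1},t_i]\subset W$ and $G(u_i,t_i)-G(u_i,t_{i-1})>h$ for each $i$.*

PROOF: We may suppose that $(0,0)\in W$. Put $A=\partial_tg(0,0)$. Take an open cylinder $U=B\times J$, centred at the origin and with closure in $W$, so small that

$$|\partial_tg-A|<\tfrac12\ \text{ on }U,\qquad 2(A+1)|J|\leqslant\varepsilon,\qquad\Theta(A+4)|U|\leqslant\varepsilon/2.\tag{8}$$

We construct $q$ as a sum $P_1+P_2+P_3$ of functions compactly supported in $U$.

*Lowering the derivative in $t$.* If $A\leqslant2$, let $P_1=0$. Otherwise let $P_1=-\chi(u)b_0(t)$. Here $\chi\in C_c^\infty(B)$ satisfies $0\leqslant\chi\leqslant1=\chi(0)$, and $b_0\in C_c^\infty(J)$ satisfies

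$$-\varepsilon/2\leqslant b_0'\leqslant A-2=b_0'(0).$$

Replacing $b_0(t)$ by $\sigma b_0(t/\sigma)$ with $\sigma$ small, we can make $P_1$ and $D^2_uP_1$ as small as we wish.

In both cases we obtain an admissible function $G_1=g+P_1$ with $|P_1|\leqslant\varepsilon/2$, $\partial_tP_1\leqslant\varepsilon/2$ and $\partial_tG_1(0,0)\leqslant2$. Choose $\tau\in(0,\varepsilon)$ and $\kappa>0$ such that the cylinder $\{|u|\leqslant\tau,\ |t|\leqslant2\tau\}$ lies in $U$ and on it

$$1+\kappa\leqslant\partial_tG_1<3.\tag{9}$$

Let $V=\{|u|<\tau,\ |t|<\tau\}$.

The functions $P_2$ and $P_3$ will be supported in $V/2$, and each will be bounded by $\varepsilon\tau/8$. Together with (9), this gives (c) and $|q|\leqslant\varepsilon$. It also gives (b): if $(u,t)\notin V$, then $P_2+P_3$ vanishes at $(u,s)$ whenever $0\leqslant t-s<\tau/2$, so its increment from $s$ to $t$ is always at most $\varepsilon(t-s)/2$.

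*Creating a rounded vertex.* Fix $\zeta\in C_c^\infty(V/2)$ with $0\leqslant\zeta\leqslant1$ and $\zeta=1$ on $V/4$. For $0<R\leqslant\tau/4$ put

$$P_2=-\alpha\,\zeta(u,t)\sqrt{|u|^2+R^2}.$$

The square root is convex in $u$. On $V/2$ it and its gradient are bounded by $1$, and for $|u|\leqslant R$ its Hessian is at least $I/(3R)$. We can therefore fix $\alpha>0$, *independently of $R$*, so that $|P_2|\leqslant\varepsilon\tau/8$, the function $G_2=G_1+P_2$ is admissible, and $\partial_tG_2<4$ on $V$. On the tube $\{|u|\leqslant R,\ |t|\leqslant\tau/4\}$ we then have

$$\partial_tG_2=\partial_tG_1,\qquad D_u^2G_2<-\Big(1+\frac{\alpha}{3R}\Big)I.\tag{10}$$

*Inserting the thick layers.* Let $\delta>0$ be a small constant, independent of $h$; the conditions on it appear below. Once $\delta$ is fixed, $h$ is taken small. Write $M=M(h)$ and set

$$R=\Big(\frac{\delta}{\Phi(M)}\Big)^{1/m},\qquad \ell=\lceil\delta M\rceil,\qquad\Delta=\frac{h}{\delta^2M},\qquad N=\Big\lfloor\frac{\tau}{8\Delta}\Big\rfloor .$$

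We require $\delta^{1/m}\leqslant\tau/4$, $3\delta<\kappa$ and $3\delta^2\leqslant1$. For small $h$,

$$2\leqslant\ell\leqslant2\delta M,\qquad \frac h\delta\leqslant\ell\Delta\leqslant\frac{2h}\delta\leqslant\frac\tau8,\qquad\delta^2M\geqslant3,\qquad N\geqslant\frac{\tau\delta^2}{16\,\psi(h)}.$$

The ball $B(0,R)\subset\mathbb R^m$ contains $\ell$ disjoint open balls of radius $w=c_mR\ell^{-1/m}$, where $c_m>0$ depends only on $m$. Denote their centres by $u_1,\dots,u_\ell$, and continue periodically by $u_{i+\ell}=u_i$. Put $t_i=i\Delta$.

Fix a smooth function $\theta$, compactly supported in the open unit ball, with $0\leqslant\theta\leqslant1=\theta(0)$. Choose $b\in C_c^\infty(0,\ell\Delta)$ with $b(\Delta)=h$ such that

$$0\leqslant b'\leqslant 2h/\Delta\ \text{ on }[0,\Delta],\qquad-3\delta\leqslant b'\leqslant0\ \text{ on }[\Delta,\ell\Delta].$$

This is possible since $(\ell-1)\Delta\geqslant h/(2\delta)$. Define

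$$P_3(u,t)=\sum_{i=1}^N\theta\Big(\frac{u-u_i}{w}\Big)\,b(t-t_{i-1}).$$

The summands have disjoint supports, all inside the tube. Hence $0\leqslant P_3\leqslant h\leqslant\varepsilon\tau/8$ and $\partial_tP_3\geqslant-3\delta>-\kappa$. By (3) we have $h^mM^2\Phi(M)=1$, and so

$$h\ell^{2/m}\leqslant\Big(\frac{4\delta^2}{\Phi(M)}\Big)^{1/m}=(4\delta)^{1/m}R.$$

With a constant $C_m$ depending only on $m$ and $\theta$, it follows that

$$\|D_u^2P_3\|\leqslant C_m\frac{h\ell^{2/m}}{R^2}\leqslant\frac{C_m(4\delta)^{1/m}}{R}\leqslant\frac{\alpha}{3R},$$

provided $\delta$ is small. By (9) and (10), $G=G_2+P_3$ is admissible. Since $P_3(u_i,t_{i-1})=0$ and $P_3(u_i,t_i)=h$, property (d) holds with $c=\tau\delta^2/16$.

It remains to estimate the integrals in (a). For fixed $u$, the function $\partial_tq$ has integral zero, is supported in $J$, and is at least $-(A+1)$. By (8) its absolute value has integral at most $\varepsilon$.

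Outside the cylinders $B(u_i,w)\times[t_{i-1},t_i]$ we have $\partial_tP_3\leqslant0$. Thus $\partial_tG\leqslant A+4$ on that part of $U$, which contributes at most $\varepsilon/2$ to the last integral. The cylinders have total volume at most

$$N\Delta\,\frac{\omega_mR^m}{\ell}\leqslant\frac{\omega_m}{M\Phi(M)},$$

and on them $\partial_tG\leqslant3+2\delta^2M\leqslant3\delta^2M\leqslant M$. They contribute at most $3\omega_m\delta^2$, which is at most $\varepsilon/2$ for small $\delta$. □

By a *construction* we mean a finite or infinite sequence of admissible functions $g_k=g_{k-1}+q_k$, starting from $g_0$, in which each step satisfies (a)–(d) with data $W_k,V_k,\varepsilon_k,\tau_k,h_k,N_k$ as in Lemma 3.1, and

$$\varepsilon_1\leqslant\tfrac12,\qquad\varepsilon_{k+1}\leqslant\tfrac18\min\{\varepsilon_k,\tau_k,h_k\}.$$

Its limit, or last term, $g$ satisfies

$$|g-g_0|\leqslant1,\qquad|g-g_k|\leqslant\tfrac17\min\{\tau_k,h_k\}.\tag{11}$$

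**LEMMA 3.2.** *For any construction, the equation $f(u,g(u,t))=t$ defines a locally Lipschitz function $f\in\mathcal D_\Phi(\mathbb R^n)$. If no point belongs to infinitely many of the sets $V_k$, then $f$ is strictly pseudoconvex.*

PROOF: The function $g$ is continuous and strictly concave in $u$, and $g(u,t)-g(u,s)\geqslant t-s$ for $s<t$. Thus $f$ is well defined. By concavity and (11),

$$g(\cdot,t)\text{ is Lipschitz on }B(0,\rho)\text{ with constant }(\rho+1)^2+2\tag{12}$$

for every $t$ and $\rho$. Hence $f$ is locally Lipschitz, and $H(u,t)=(u,g(u,t))$ is a homeomorphism of $\mathbb R^n$. The sublevel sets of $f$ are the sets $\{z\leqslant g(u,t)\}$. An open segment with distinct endpoints in such a set lies in $\{z<g(u,t)\}$, so $f$ is strictly quasiconvex.

Fix $y=H(u,t)$. We claim that for some $A>0$,

$$\mu(s):=g(u,t)-g(u,s)\leqslant A(t-s)\tag{13}$$

holds for values $s<t$ arbitrarily close to $t$. If $(u,t)$ lies in infinitely many $V_k$, then (c) and (11) give (13) with $A=5$ and $s=t-\tau_k$ for these $k$. If it lies in no $V_k$ with $k>j$, then (b) gives

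$$\mu(s)\leqslant g_j(u,t)-g_j(u,s)+(t-s).$$

In this second case (13) holds for *all* $s<t$ close to $t$.

Now let $x\neq y$ and $f(x)\leqslant t$. Passing to the midpoint, we may suppose that $f(x)<t$. Take $r>0$ with $f(x+re_n)<t$, where $e_n=(0,1)$. For $s$ close to $t$, both $x+re_n$ and $y-\mu(s)e_n$ belong to $\{f\leqslant s\}$. So does their convex combination $y+\lambda(x-y)$, where $\lambda=\mu(s)/(r+\mu(s))$. Whenever (13) holds,

$$f(y)-f(y+\lambda(x-y))\geqslant t-s\geqslant\frac{\mu(s)}A\geqslant\frac rA\,\lambda .$$

This proves (2). In the second case above, $\lambda$ takes all small positive values, which proves the last assertion of the lemma.

Finally, by (a), each function $g(u,\cdot)$ is locally absolutely continuous, with $\partial_tg=\lim_k\partial_tg_k$ almost everywhere. At any point, $\partial_tg_k$ equals $2$ or equals $\partial_tg_j$ for the last $j\leqslant k$ such that $\operatorname{supp}q_j$ contains the point. Therefore

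$$\Theta(\partial_tg)\leqslant\Theta(2)+\sum_j\mathbf 1_{\operatorname{supp}q_j}\,\Theta(\partial_tg_j)\quad\text{almost everywhere},$$

and the right side is locally integrable by (a). For compact $K$, the substitution $z=g(u,t)$ gives

$$\int_K\Phi(1/|\nabla f|)\leqslant\int_K\Phi(1/\partial_zf)=\int_{H^{-1}(K)}\Theta(\partial_tg)<\infty.\qquad\square$$

**THEOREM 3.3.** *Let $n\geqslant2$, and let $\gamma$ be a positive function with $\limsup_{\lambda\downarrow0}\gamma(\lambda)/\psi_\Phi(\lambda)=\infty$. There is a locally Lipschitz $f\in\mathcal D_\Phi(\mathbb R^n)$ with the following property. For every nondecreasing $\varphi:\mathbb R\to\mathbb R$, all points $y$ of some dense $G_\delta$ subset of $\mathbb R^n$ satisfy*

$$\liminf_{\lambda\downarrow0}\frac{|\varphi(f(y+\lambda v))-\varphi(f(y))|}{\gamma(\lambda)}=0\quad\text{for every }v\in\mathbb R^n.\tag{14}$$

*In particular, no rescaling of $f$ is $\gamma$-pseudoconvex on a nonempty open convex set.*

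PROOF: Let $W_1,W_2,\dots$ run through a countable base of open balls of $\mathbb R^m\times\mathbb R$, each ball occurring infinitely often. By (12) there are numbers $L_k\geqslant1$, independent of the construction, such that every $g(\cdot,t)$ is $L_k$-Lipschitz within distance $1$ of the projection of $W_k$ on $\mathbb R^m$.

At the $k$th step apply Lemma 3.1 in $W_k$, with $h_k=16kL_k\lambda_k\leqslant1$. By (d) and (4), the number $N_k\gamma(\lambda_k)$ is at least a positive multiple of $\gamma(\lambda_k)/\psi(\lambda_k)$, the multiple being independent of $\lambda_k$. Hence we can choose $\lambda_k$ so small that the lemma applies, and such that

$$N_k\gamma(\lambda_k)\geqslant k^2.\tag{15}$$

Let $f$ be the function given by Lemma 3.2, and let $\varphi$ be nondecreasing. Call $k$ *good* if the oscillation of $\varphi$ on the projection of $W_k$ on the $t$-axis is at most $k$. Each ball of the base equals $W_k$ for infinitely many good $k$. For good $k$, (15) shows that one of the $N_k$ intervals of the $k$th step satisfies

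$$\varphi(t_i)-\varphi(t_{i-1})\leqslant\gamma(\lambda_k)/k.$$

By (d) and (11), the vertical segment from $H(u_i,t_{i-1})$ to $H(u_i,t_i)$ has length more than $h_k/2$. Its midpoint $y_k$ belongs to $H(W_k)$. By the choice of $L_k$, we have $t_{i-1}\leqslant f\leqslant t_i$ on the ball of radius $h_k/(8L_k)=2k\lambda_k$ about $y_k$. Let $O_k$ be the open ball of half that radius about $y_k$. Then

$$|\varphi(f(y+\lambda_kv))-\varphi(f(y))|\leqslant\gamma(\lambda_k)/k\qquad\text{for }y\in O_k,\ |v|\leqslant k.$$

Since $H$ is a homeomorphism, the union of the $O_k$ over all good $k\geqslant j$ is open and dense for each $j$. By Baire's theorem the intersection of these unions is a dense $G_\delta$ set, and (14) holds on it. □

Taking $\gamma(\lambda)=\lambda$, and $v=-re_n$ with $r>0$ small, we obtain the example announced at the outset.

**COROLLARY 3.4.** *For $n\geqslant2$ and any $\Phi$, there is a locally Lipschitz function $f$ on $\mathbb R^n$ such that $f'_-$ is strictly quasimonotone, $\Phi(1/|\nabla f|)$ is locally integrable, and no rescaling of $f$ is pseudoconvex on any nonempty open convex set.*

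## 4. Additional hypotheses

The rounded vertices in Lemma 3.1 may have very large curvature. We now show that they are needed to attain the rate (3) in the $L^p$ classes, but not to destroy pseudoconvexity.

Say that $f$ has *bounded curvature* if, for each point $y$ which does not minimise $f$, there is $\rho>0$ such that every $y'$ near $y$ lies on the boundary of a ball of radius $\rho$ contained in $\{f\leqslant f(y')\}$.

**THEOREM 4.1.** *Theorems 2.2 and 3.3 remain true if $\mathcal D_\Phi$ is replaced by its subclass of functions of bounded curvature and $\psi_\Phi$ is replaced by $\psi_{\Phi^2}$. In particular, for this subclass and $\Phi(r)=\max\{1,r\}^p$, the exact order is $1+(n-1)/(2p+2)$.*

PROOF: Here $\psi=\psi_{\Phi^2}$, so that $M=M(\lambda)$ is defined by $M\Phi(M)=\lambda^{-m/2}$. The functions $E$ and $\Theta$ are unchanged.

In the last part of the proof of Theorem 2.2, take the point $a$ of Lemma 2.1 on the segment $[o,y]$. Then $f(a)=s$, and $a\to y$ as $\lambda\downarrow0$. So for small $\lambda$ the set $K_s$ contains a ball of fixed radius with $a$ on its boundary. The section $S$ is taken at a distance comparable to $\eta$ from the supporting hyperplane at $a$. Hence it contains a ball of radius at least a constant times $\sqrt\eta$, and $|Z|$ is at least a constant times $\eta^{(n+1)/2}$. By (7),

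$$D\geqslant c_2\eta^{(n+1)/2}\Phi(c_2\eta/D)$$

for some $c_2>0$. If $D<c_2\psi(\eta)$, the right side is at least $c_2\eta^{(n+1)/2}\Phi(M(\eta))=c_2\psi(\eta)$, a contradiction. This gives (5) for the new $\psi$, and the proof ends as before.

For the example, modify the proof of Lemma 3.1 by taking

$$P_2=0,\qquad R=\tau/4,\qquad w=h^{1/2}\delta^{-1/(2m)},$$

with the same formulas for $\ell,\Delta,N$ and $P_3$. Since $\ell w^m\leqslant2\delta^{1/2}$, the $\ell$ balls fit into $B(0,R)$ when $\delta$ is small. The norm of $D^2_uP_3$ is at most a constant times $h/w^2=\delta^{1/m}$, so $G$ is admissible for small $\delta$. The cylinders have total volume at most $\omega_mw^m=\omega_m\delta^{-1/2}/(M\Phi(M))$, and they contribute at most $3\omega_m\delta^{3/2}$ to the integral in (a).

Thus Lemma 3.1 holds for the new $\psi$, and we can arrange in addition that $\|D_u^2q\|\leqslant\varepsilon$. The proofs of Lemma 3.2 and Theorem 3.3 apply without change. The limit $g$ is now of class $C^2$ in $u$, with $-3I\leqslant D_u^2g\leqslant-I$, so $f$ has bounded curvature. □

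Luc [9, Theorem 3.1] characterises strict quasiconvexity by adding a density condition to the quasimonotonicity of $f'_-$. One might look for a similar supplement to (iv) which characterises strict pseudoconvexity.

Give the space $C(\mathbb R^n)$ the topology of locally uniform convergence. The strictly quasiconvex functions form a $G_\delta$ set in it. The next theorem shows that the supplement cannot be a Borel condition, even if it is only required to yield pseudoconvexity after rescaling. We use the standard method of reduction to trees, and the fact that the trees on $\mathbb N$ with no infinite branch form a nonanalytic subset of the space of all trees [6, Sections 27.A and 32.B].

**THEOREM 4.2.** *Let $n\geqslant2$. Let $\mathcal A$ be an analytic, for instance Borel, subset of $C(\mathbb R^n)$ containing every locally Lipschitz strictly pseudoconvex member of $\mathcal D_\Phi(\mathbb R^n)$. Then $\mathcal A$ also contains a locally Lipschitz member of $\mathcal D_\Phi(\mathbb R^n)$ which has no pseudoconvex rescaling.*

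PROOF: List the finite sequences $\sigma$ of natural numbers so that each precedes its extensions. We attach to each $\sigma$ a finite family $\mathcal W_\sigma$ of disjoint open balls, beginning with the unit ball for the empty sequence. When $\sigma$ is reached, perform one step of a construction in each ball $W_k\in\mathcal W_\sigma$, and label these steps by $\sigma$. Since $h/\psi(h)\to\infty$, we can arrange that $N_kh_k\geqslant k$ and $h_k\leqslant1/k$.

For such a step and $1\leqslant i\leqslant N_k$, let $\Omega_{k,i}$ be the set of $(u,t)\in W_k$ for which

$$t_{i-1}<t<t_i,\qquad(u,t_{i-1})\in W_k,\qquad g_k(u,t)-g_k(u,t_{i-1})>h_k.$$

For fixed $k$ these sets are open and disjoint, and they are nonempty by (d). In each of them choose a sequence of disjoint open balls whose closures lie in the set. Put the $j$th ball into the family attached to the sequence $(\sigma,j)$. In the resulting construction, two balls $W_k$ are disjoint unless one descends from the other.

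Let $T$ be a tree, that is, a set of finite sequences closed under taking initial segments. Keep only the steps whose labels belong to $T$. If the $k$th step is kept, then every earlier omitted step is supported outside $W_k$. So the kept steps up to the $k$th produce $g_k$ on $W_k$, and the kept steps again form a construction. Denote its limit by $g_T$ and the function of Lemma 3.2 by $f_T$. The map $T\mapsto f_T$ is continuous, because $\sum\varepsilon_k<\infty$ and $|f_T-f_{T'}|\leqslant\sup|g_T-g_{T'}|$.

If $T$ has no infinite branch, no point lies in infinitely many kept balls. Then $f_T$ is strictly pseudoconvex by Lemma 3.2, and so $f_T\in\mathcal A$.

Suppose that $T$ has an infinite branch, and let $\varphi$ be strictly increasing. Put $A=\varphi(1)-\varphi(-1)$. Start from the unit ball. Having reached a ball $W_k$, choose $i$ with $\varphi(t_i)-\varphi(t_{i-1})\leqslant A/N_k$, and pass to the ball in $\Omega_{k,i}$ attached to the next node of the branch. The balls obtained have a common point $(u,t)$. Let $y=(u,g_T(u,t))$. For each $k$ visited, (11) gives $g_T(u,t)-g_T(u,t_{i-1})>h_k/2$, whence

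$$0<\varphi(f_T(y))-\varphi\big(f_T(y-\tfrac12h_ke_n)\big)\leqslant\frac{A}{N_k}\leqslant\frac{Ah_k}{k}.$$

Thus $\varphi\circ f_T$ is not pseudoconvex.

The set $\{T:f_T\in\mathcal A\}$ is analytic and contains all trees with no infinite branch. It must therefore contain a tree $T$ with an infinite branch, and $f_T$ is the required function. □

We note finally that the failure in Corollary 3.4 is generic in the sense of category, but cannot occupy a set of positive measure in every scale. By (2), a continuous function with strictly quasimonotone $f'_-$ satisfies (1) with $\gamma(\lambda)=\lambda$, for all $x\neq y$ with $f(x)\leqslant f(y)$, at every point $y$ of differentiability. By Crouzeix's theorem, Luc's conclusion for such a function is therefore correct at almost every point.
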